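# Bounded-Order Moments Determine Bounded-Width Regular Distributions up to Small Transport Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment kernels compare distributions given by weighted automata through the moments of counts. We ask how much of such a distribution its moments determine in the worst case.

We consider distributions on strings of length n produced by automata with non-negative weights and width at most N, and the mixed moments of the counts of letters in prefixes. We prove that two such distributions with the same moments up to order exp(O(ε⁻² log⁴(N/ε))) can be coupled so that they differ on average in at most εn positions. The order does not depend on n, and no mixing, stationarity, rank or genericity assumption is made. The result is stable under approximate agreement. Its proof also shows that all Lipschitz statistics of such a string are nearly determined by one set of letters, whose size does not depend on n.

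Conversely, for infinitely many N, two distributions of width N can have the same moments of all orders below N^(1/log₂log₂N) although their supports are at Hamming distance at least n/4. For any kernel bounded by 1, such a pair can be chosen with kernel distance exponentially small in that order.

**Keywords:** moment kernels, weighted automata, hidden Markov models, transport distance, concentration of measure

## 1. Introduction

A speech recognizer, like many other systems, outputs a distribution over strings represented by a weighted automaton. Rational kernels make it possible to compare such distributions efficiently (Cortes, Haffner, & Mohri, 2004). Cortes and Mohri (2005) observed that kernels based on expected counts discard part of the distribution. They introduced kernels based on higher moments of the counts and found that second moments improve classification. This raises a basic question: how many moments are needed before nothing of significance is discarded?

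Two examples show how the question must be posed. The uniform distributions on binary strings of even and of odd parity have disjoint supports, yet they agree on any n − 1 positions. Thus no bounded order suffices in total variation. These distributions differ by only one substitution, however, so the natural measure of error is the fraction of letters that must be changed to turn one distribution into the other. Next, the strings $a^rb^ra^{2r}$ and $a^{2r}b^ra^r$ differ in half of their positions but have the same counts of all factors of length at most r. Thus the counts must retain some information about position. We use counts in prefixes.

We show that the question then has a positive answer for every automaton with non-negative weights. Moments of an order depending only on the width N and on ε determine the distribution up to a fraction ε of substitutions. For fixed ε this order is quasi-polynomial in N. We also show that it cannot be made smaller than $N^{1/\log_2\log_2N}$.

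Earlier results of this kind are exact or require additional assumptions. A time-homogeneous automaton is determined by the weights of short strings (Paz, 1971); see Wieczyński (2026) for recent work on identification from finite summaries. Spectral methods make this stable under conditions on singular values (Hsu, Kakade, & Zhang, 2012). Ornstein's finitely determined processes are controlled in transport distance by their entropy and their statistics on windows, but the window length depends on the process (Ornstein, 1974). No fixed window can work uniformly. A two-state chain that switches very rarely looks constant on the window, while its distance from the constant chain tends to 1/2 as n grows. Sharan, Kakade, Liang, and Valiant (2018) proved that windows of length O(log N/ε) suffice without mixing for average prediction of the next letter. They pointed out that this criterion is insensitive to long-range dependence.

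Our result is also a concentration theorem. Lipschitz functions of Markov chains and hidden Markov models are concentrated under contraction assumptions (Marton, 1996; Kontorovich & Ramanan, 2008). For general measures, conditioning on a few random coordinates makes most pairs of coordinates nearly independent (Montanari, 2008; Raghavendra & Tan, 2012), but does not control Lipschitz functions. Austin (2018, 2020) decomposes a measure into concentrated parts, at a cost governed by its total or dual total correlation. For automata these quantities are typically of order n. We show that conditioning on a bounded number of well-chosen letters is enough. To our knowledge, no such bound independent of both length and mixing was known.

Sections 2 and 3 give the definitions and state the results. Section 4 proves the upper bounds and Section 5 the lower bound. Section 6 gives two applications.

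## 2. Regular distributions

### 2.1. Weighted automata and width

Let Σ be a finite alphabet. A distribution P on $\Sigma^n$ has *width at most N* if it is the law of $X=(\chi_1(Y_1),\dots,\chi_n(Y_n))$, where $Y_1,\dots,Y_n$ is a Markov chain with at most N states at each time. The transition probabilities and the labelings $\chi_t$ may depend on t.

For example, take an automaton with non-negative weights, N transitions and no empty labels. Restrict it to strings of length n and normalize. The successive transitions of a random path form a Markov chain, so the width is at most N. For a layered automaton only the number of transitions per layer matters. A hidden Markov model with r states has width at most r|Σ|. Shorter strings can be included by padding with a blank.

For a set S of positions, $X_S$ denotes the letters at those positions and $P_S$ their law.

### 2.2. Transport distance

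Let $d_H$ be the Hamming distance. We write W(P,Q) for the minimum of $\mathbb E\,d_H(X,X')$ over all couplings of P and Q, and set $\bar d(P,Q)=W(P,Q)/n$. The edit distance is at most $d_H$, so $\bar d$ bounds the expected word error rate under the best coupling. By Kantorovich duality, W(P,Q) is the maximum of $\mathbb E_Pf-\mathbb E_Qf$ over functions f that are 1-Lipschitz for $d_H$.

### 2.3. Basic properties

We write H, I, KL and TV for entropy, mutual information, relative entropy and total variation distance. Logarithms are natural unless a base is shown. We use the standard inequalities

$$\mathrm{TV}(p,q)^2\le \tfrac12\mathrm{KL}(p\|q),\qquad \sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2\le \mathrm{KL}(p\|q). \tag{1}$$

Two properties of Markov chains are used throughout. Given $Y_a$ and $Y_b$, the states strictly between a and b are independent of the others. Also, the chain remains Markov after conditioning on events that each involve a single state, since its law remains a product of functions of consecutive pairs. In particular, it remains Markov after conditioning on letters.

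## 3. Kernels based on running counts

### 3.1. Definition

The *running counts* of a string u are the numbers $|u_1\cdots u_t|_a$ of occurrences of each letter a in each prefix. Their successive differences are the indicators $1[u_t=a]$. Hence P and Q have the same mixed moments of running counts up to order k if and only if $P_S=Q_S$ whenever $|S|\le k$.

These moments are compared by the positive definite kernel

$$K_k(u,v)=\big|\{t:u_t=v_t\}\big|^k .$$

It is rational, by the Stirling number construction of Cortes and Mohri (2005). The transducer has states 0,…,k with initial state 0, a loop a:b at each state for all letters a and b, and transitions a:a from each state to the next. State i has final weight $i!\,S(k,i)$, where S(k,i) is the Stirling number of the second kind.

For a kernel K with feature map φ, the *kernel distance* is $\|P-Q\|_K=\|\mathbb E_P\phi-\mathbb E_Q\phi\|$. For $K_k$, its square is the sum, over all k-tuples of positions, of the squared Euclidean distances between the corresponding marginals. It therefore vanishes exactly when the moments up to order k agree.

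### 3.2. Main results

In the next two theorems N ≥ 2, 0 < ε ≤ 1/2, and C is an absolute constant. The length and the alphabet are arbitrary.

**Theorem 1.** *Let $k=\lceil\exp(C\varepsilon^{-2}\log^4(N/\varepsilon))\rceil$. For any distributions P and Q on $\Sigma^n$ of width at most N, there is a set S of at most k positions such that*

$$\bar d(P,Q)\le \varepsilon+\mathrm{TV}(P_S,Q_S).$$

*In particular, $\|P-Q\|_{K_k}=0$ implies $\bar d(P,Q)\le\varepsilon$.*

**Theorem 2.** *Let X have a distribution of width at most N. There is a set S of at most $\exp(C\varepsilon^{-10}\log^4N)$ positions with the following property. For every f satisfying $|f(u)-f(v)|\le d_H(u,v)/n$, there is a function g with*

$$\mathbb E\,|f(X)-g(X_S)|\le\varepsilon .$$

**Theorem 3.** *For infinitely many N there is a length $n\le N^2$ for which the following holds, with $\kappa=N^{1/\log_2\log_2N}$. For every positive definite kernel K on $\{0,1\}^n$ with K(u,u) ≤ 1, there are distributions P and Q of width at most N such that:*

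1. *any string in the support of P and any string in the support of Q differ in at least n/4 positions;*
2. *$P_S=Q_S$ whenever $|S|<\kappa$;*
3. *$\|P-Q\|_K\le 2e^{-\kappa/4}$.*

The second property implies that the m-th moment of the count of a factor x is the same under P and Q whenever $m|x|<\kappa$. The lower bound thus applies to the original moment kernels as well.

## 4. Choice of the positions

Throughout this section, $Y_1,\dots,Y_n$ is a Markov chain with at most N states at each time, $X_t=\chi_t(Y_t)$, and Z is a random variable that is a function of $Y_t$ for every t. We extend the chain by setting $Y_t=Z$ for all other integers t. It remains Markov. Let D be the integer with $n<2^D\le 2n$.

We will find a small set S such that, once $X_S$ is known, learning Z barely moves the law of X in transport distance. To do so, we reveal the hidden states along a binary search tree and read some letters before each one. Sections 4.1–4.3 arrange that the letters read at a node give almost no new information about the states above it. Section 4.4 shows that the string can then be imitated without knowing Z.

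### 4.1. Scales of a Markov chain

For 1 ≤ t ≤ n and 0 ≤ j ≤ D, set

$$b_{t,j}=H(Y_t\mid Y_{t-2^j},Y_{t+2^j}),\qquad b_{t,-1}=0,\qquad a_{t,j}=b_{t,j}-b_{t,j-1}.$$

By the Markov property, $a_{t,j}\ge0$ and $\sum_ja_{t,j}\le\log N$. The number $a_{t,j}$ measures the information in $Y_t$ that persists over a distance of about $2^j$. We first show that at a typical position it is carried by few scales.

**Proposition 1.** $\sum_{t=1}^n\sum_{j=0}^Da_{t,j}^{1/4}=O(N^2n)$.

**Proof:** The terms with j = 0 contribute at most $n(\log N)^{1/4}$. Let $\iota(a,b)=I(Y_a;Y_b)$. For l < t < r,

$$H(Y_t\mid Y_l,Y_r)=H(Y_t)-\iota(l,t)-\iota(t,r)+\iota(l,r).$$

The last term decreases as the interval grows. Hence for j ≥ 1 we have $a_{t,j}\le a^+_{t,j}+a^-_{t,j}$, where $a^+_{t,j}=\iota(t,t+2^{j-1})-\iota(t,t+2^j)$ and $a^-_{t,j}$ is its mirror image. By symmetry it suffices to treat $a^+$.

Let $T_{a,b}:L^2(Y_a)\to L^2(Y_b)$ be conditional expectation, with singular values $\sigma_1(a,b)\ge\dots\ge\sigma_N(a,b)$, padded with zeros. These operators are contractions, and $T_{a,c}=T_{b,c}T_{a,b}$ for a < b < c. Thus

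$$\Delta_{i,t,j}=\sigma_i^2(t,t+2^{j-1})-\sigma_i^2(t,t+2^j)\in[0,1].$$

Let π and π′ be the conditional laws of $Y_t$ given $Y_{t+2^{j-1}}$ and given $Y_{t+2^j}$. Then π′ is a conditional expectation of π. Computing Hilbert–Schmidt norms in the basis of normalized indicators gives

$$\sum_i\Delta_{i,t,j}=\sum_y\frac{\mathbb E(\pi(y)-\pi'(y))^2}{\Pr[Y_t=y]}.$$

The derivative of $-x\log x$ has norm 1 in $L^2[0,1]$, so its values at x and x′ differ by at most $|x-x'|^{1/2}$. Since $a^+_{t,j}=\mathbb E[H(\pi')-H(\pi)]$, we obtain $a^+_{t,j}\le N(\sum_i\Delta_{i,t,j})^{1/4}$. Therefore

$$(a^+_{t,j})^{1/4}\le N^{1/4}\sum_i\Delta_{i,t,j}^{1/16}. \tag{2}$$

Fix i and 0 < θ ≤ 1/2. We claim that $O(n\log(N/\theta))$ pairs (t,j) satisfy $\Delta_{i,t,j}>\theta$. Define

$$\psi(a,b)=-\sum_{i'\le i}\log\sigma^2_{i'}(a,b)\in[0,\infty].$$

The product of the first i singular values is the norm of the i-th exterior power. Hence $\psi(a,c)\ge\psi(a,b)+\psi(b,c)$. If $\Delta_{i,t,j}>\theta$, then

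$$\psi(t,t+2^j)>\theta,\qquad \psi(t,t+2^{j-1})<N\log(1/\theta). \tag{3}$$

Put $c_0=1$. Let $c_{s+1}$ be the least $c\in(c_s,3n]$ with $\psi(c_s,c)>\theta$, or 3n + 1 if there is none. Let $m=\lceil N\theta^{-1}\log(1/\theta)\rceil$. For $c_s\le t<c_{s+1}$, superadditivity and (3) force $t+2^j\ge c_{s+1}$ and $t+2^{j-1}<c_{s+m+1}$. The number of such j is therefore at most

$$2+\log_2\frac{c_{s+1}-c_s}{c_{s+1}-t}+\log_2\frac{c_{s+m+1}-c_s}{c_{s+1}-c_s}.$$

Sum this over 1 ≤ t ≤ 3n. The second term contributes at most $3n\log_2e$, because $r^r/r!\le e^r$. By Jensen's inequality the third contributes at most $3n\log_2(m+1)$, because $\sum_s(c_{s+m+1}-c_s)\le3n(m+1)$. This proves the claim.

Applying the claim with θ = 1/2, 1/4, … gives $\sum_{t,j}\Delta_{i,t,j}^{1/16}=O(n\log N)$. The result follows from (2). □

### 4.2. A tree with few active nodes

Fix a shift $l\in\{1-2^D,\dots,0\}$. The integers strictly between l and $l+2^{D+1}$ include 1,…,n, and we arrange them in a complete binary search tree. The *level* j(t) of a node t is the exponent of 2 in t − l. Its subtree is the integer interval $J_t=(t-2^{j(t)},\,t+2^{j(t)})$.

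A *path* runs from the root to a leaf. A uniformly random path contains t with probability $p_t=2^{j(t)-D}$. With $\ell_t=2^{j(t)+1}$, we have

$$|J_t|<\ell_t\le4np_t. \tag{4}$$

Let $\Xi_t$ consist of Z and the states $Y_s$ at the strict ancestors s of t. It includes the states at the two endpoints of $J_t$, and none inside. For a set U of positions, put

$$\gamma_t=I(Y_t;X_U\mid\Xi_t).$$

The next result makes these quantities small by discarding letters close to the nodes. It uses a randomly shifted dissection, as in Arora (1998).

**Proposition 2.** *Let 0 < ε ≤ 1/2 and 0 < δ < 1. There are a shift, a set $U\subseteq\{1,\dots,n\}$ with $|U|\ge(1-16\varepsilon)n$, and a set of nodes $A\supseteq U$, called active, such that:*

1. *$\sum_tp_t\gamma_t\le\Gamma$, where $\Gamma=O(\log N\cdot\log(N/\varepsilon))$;*
2. *$\sum_{t\notin A}p_t\gamma_t\le\delta$;*
3. *every path contains at most $L=(N/(\varepsilon\delta))^{O(1)}$ active nodes.*

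**Proof:** Choose $M=O(N^2)$, with M ≥ N, so that the sum in Proposition 1 is at most Mn. Define the positive integers

$$w_{t,i}=\Big\lceil\log_2\frac{M}{\varepsilon\,a_{t,i}^{1/4}}\Big\rceil .$$

If $a_{t,i}=0$, put $w_{t,i}=\infty$ and omit the corresponding terms below.

Choose the shift uniformly, so that $\Pr[j(t)\ge j]\le2^{-j}$ for 1 ≤ t ≤ n. Whenever $j(t)\ge i+w_{t,i}$, discard the interval $(t-2^i,t+2^i)$. The expected number of discarded positions is at most $\sum_{t,i}2^{1-w_{t,i}}\le2\varepsilon n$.

Suppose U avoids the discarded positions. Let $i_0$ be the largest index for which an interval around t was discarded, or −1 if there is none. Then $H(Y_t\mid\Xi_t)=b_{t,j(t)}$ and $H(Y_t\mid\Xi_t,X_U)\ge b_{t,i_0}$. Consequently

$$\gamma_t\le\bar\gamma_t:=\sum_{i:\ i\le j(t)<i+w_{t,i}}a_{t,i}.$$

For nodes outside {1,…,n} we have $\gamma_t=0$, and we put $\bar\gamma_t=0$. For each j, $\mathbb E[p_t1\{j(t)=j\}]\le2^{-D}<1/n$. Hence

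$$\mathbb E\sum_tp_t\bar\gamma_t\le\frac1n\sum_{t,i}a_{t,i}w_{t,i},\qquad \mathbb E\sum_tp_t\sqrt{\bar\gamma_t}\le\frac1n\sum_{t,i}\sqrt{a_{t,i}}\,w_{t,i}.$$

Separating the cases $a\ge M^{-2}$ and $a<M^{-2}$ shows that $a\log(1/a)\le2a\log M+O(a^{1/4}/M)$. The first expectation is therefore $O(\log N\cdot\log(N/\varepsilon))$. Since $\sqrt a\log(1/a)\le O(a^{1/4})$, the second is at most $(N/\varepsilon)^{O(1)}$.

By Markov's inequality, we can fix a shift for which at most 8εn positions are discarded, $\sum_tp_t\bar\gamma_t\le\Gamma$, and $\sum_tp_t\sqrt{\bar\gamma_t}\le B=(N/\varepsilon)^{O(1)}$.

Let $j_0=\lceil\log_2(1/\varepsilon)\rceil$. Mark a node t if $\bar\gamma_t\ge(\delta/B)^2$ or $j(t)<j_0$. The unmarked nodes contribute at most δ to $\sum p_t\bar\gamma_t$. A random path contains on average at most $B^2/\delta+j_0$ marked nodes. Put $L=\lceil(B^2/\delta+j_0)/\varepsilon\rceil$, and let A consist of the marked nodes with fewer than L marked strict ancestors.

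Discard the subtree of every marked node outside A. A random path enters such a subtree with probability at most ε, so by (4) this removes at most 4εn positions. Discard also the nodes of level at least $j_0$, of which there are at most 4εn. Let U be the set of remaining positions.

Every element of U is active. A marked node t outside A has $J_t\cap U=\emptyset$, and thus $\gamma_t=0$. All three properties follow. □

### 4.3. Reading schedules

Fix the tree and the sets U and A of Proposition 2. A *schedule* $\mathcal S$ consists of an initial set $S_*\subseteq U$ and a set $S_t\subseteq U\cap J_t$ for each node, with $t\in S_t$ whenever t ∈ U.

Along a path, we first read $X_{S_*}$ and then reveal Z. At each node t we read $X_{S_t}$ and then reveal $Y_t$. Let $C_t$ be the union of $S_*$ and the sets at the strict ancestors of t. Let S(ω) be the set of all positions read along the path ω, including $S_*$. The *leakage* of the schedule is

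$$\Lambda(\mathcal S)=\sum_tp_t\,I(X_{S_t};\Xi_t\mid X_{C_t}).$$

**Proposition 3.** *Let $h=\lceil(\log N+\Gamma)/\delta\rceil$. Some schedule has leakage at most 2δ and $|S_*|\le(L+1)^{h+1}$.*

**Proof:** Write $Y_\omega$ for the states on the path ω, and define $\Phi(\mathcal S)=\mathbb E_\omega I(Z,Y_\omega;X_{S(\omega)})$. We expand Φ in two ways. The chain rule in the states gives

$$\Phi(\mathcal S)=\mathbb E_\omega I(Z;X_{S(\omega)})+\sum_tp_t\,\mathbb E_\omega\big[I(Y_t;X_{S(\omega)}\mid\Xi_t)\,\big|\,t\in\omega\big]. \tag{5}$$

In particular, $0\le\Phi\le\log N+\Gamma$. Adding letters and states alternately, in the order in which they are revealed, gives

$$\Phi(\mathcal S)=I(Z;X_{S_*})+\Lambda(\mathcal S)+\sum_tp_t\,I(Y_t;X_{C_t\cup S_t}\mid\Xi_t). \tag{6}$$

This second identity is the conservation law for directed information (Massey & Massey, 2005).

From $\mathcal S$ we construct a schedule $\mathcal S'$ that reads informative letters earlier. Let $S'_*=S(\omega_*)$, where the path $\omega_*$ maximizes $I(Z;X_{S(\omega)})$. For active t, let $S'_t=S(\omega_t)\cap J_t$, where $\omega_t$ maximizes $I(Y_t;X_{S(\omega)}\mid\Xi_t)$ among the paths through t. For the other nodes, let $S'_t=\emptyset$. This is a schedule because U ⊆ A.

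Given $\Xi_t$, the letters outside $J_t$ are independent of the states inside. Thus, for active t,

$$I(Y_t;X_{C'_t\cup S'_t}\mid\Xi_t)\ge I(Y_t;X_{S'_t}\mid\Xi_t)=I(Y_t;X_{S(\omega_t)}\mid\Xi_t).$$

The inactive nodes contribute at most δ to (5). Comparing (6) for $\mathcal S'$ with (5) for $\mathcal S$ therefore gives

$$\Lambda(\mathcal S')\le\Phi(\mathcal S')-\Phi(\mathcal S)+\delta. \tag{7}$$

Moreover, $\max_\omega|S'(\omega)|\le(L+1)\max_\omega|S(\omega)|$.

Start from $S_*=\emptyset$ and $S_t=\{t\}\cap U$, for which $|S(\omega)|\le L$, and apply the construction h times. By (7), the leakages of the h new schedules sum to at most 2hδ. One of these schedules has the required properties. □

### 4.4. From leakage to transport

Let $R_t=(\Xi_t,X_{C_t})$ be the *record* available on arrival at t. Let $v_t(r)$ be the supremum of $\mathrm{Var}(\varphi\mid R_t=r)$ over all 1-Lipschitz functions φ of the states in $J_t$, defined on the full product of their state spaces. The following bound prevents errors from accumulating over the D + 1 levels.

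**Proposition 4.** *For every schedule, $\sum_t\mathbb E\,v_t(R_t)/\ell_t\le16\,n\log N$.*

**Proof:** Consider first any Markov chain on an interval J, a position s ∈ J, and a 1-Lipschitz function φ. For two values y and y′ of $Y_s$, let $\tau_u$ be the total variation distance between the two conditional laws of $Y_u$. We claim that

$$\big|\mathbb E[\varphi\mid Y_s=y]-\mathbb E[\varphi\mid Y_s=y']\big|\le2\sum_{u\in J}\tau_u. \tag{8}$$

Under either conditional law the parts u ≥ s and u < s are independent, so we can change their laws one at a time. For the part u ≥ s, integrate out the other part and replace the coordinates s, s + 1, … successively by fixed values. This writes the function as a constant plus one term for each u. That term is bounded by 1 in absolute value and depends only on $Y_u,Y_{u+1},\dots$. The two laws have the same transitions from u onward, so its expectation changes by at most $2\tau_u$. The other part is symmetric, and (8) follows.

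Square (8) and average over independent y and y′. The triangle inequality and (1) give $\mathbb E\tau_u^2\le2I(Y_u;Y_s)$. By the Cauchy–Schwarz inequality,

$$\mathrm{Var}\big(\mathbb E[\varphi\mid Y_s]\big)\le4|J|\sum_{u\in J}I(Y_u;Y_s). \tag{9}$$

Now condition on $R_t$ and reveal the states of $J_t$, parents before children. When s is reached, the states of $J_s$ form a Markov chain that is independent of the other unrevealed states. Its law depends only on $(R_t,\Xi_s)$. Applying (9) to each martingale increment yields

$$\mathbb E\,v_t(R_t)\le4\sum_{s\in J_t}\ell_s\sum_{u\in J_s}I(Y_u;Y_s\mid R_t,\Xi_s). \tag{10}$$

Fix u, and let $t_0,\dots,t_m=u$ be the nodes from the root to u. Put $e_r=H(Y_u\mid R_{t_r})$ for r ≤ m, and $e_r=0$ for r > m. This sequence is non-increasing and at most log N. It vanishes unless 1 ≤ u ≤ n.

For $t=t_r$ and $s=t_{r+i}$, we have $\ell_s/\ell_t=2^{-i}$. The information in (10) is at most $e_r-e_{r+i+1}$, since conditioning reduces entropy. The total contribution of u to the sum in the proposition is thus at most

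$$4\sum_{i\ge0}2^{-i}(i+1)\log N=16\log N.\qquad\square$$

Write $\mathcal L(\cdot\mid\cdot)$ for a conditional law. The next result is a transport–entropy inequality in the spirit of Marton (1996), with the relative entropy at each node weighted by the size of its subtree.

**Proposition 5.** *For a schedule with leakage Λ, there are distributions $\hat P_x$ on $\Sigma^U$, indexed by the values x of $X_{S_*}$, such that*

$$\mathbb E\,W\big(\mathcal L(X_U\mid X_{S_*},Z),\ \hat P_{X_{S_*}}\big)\le n\big(32\sqrt{\Lambda\log N}+56\Lambda\big).$$

**Proof:** Let $q_t$ be the conditional law of $X_{S_t}$ given $R_t$, and $\hat q_t$ its conditional law given $X_{C_t}$ alone. Put $\kappa_t=\mathrm{KL}(q_t\|\hat q_t)$, so that $\Lambda=\sum_tp_t\mathbb E\kappa_t$.

*The imitation.* Draw $(X_{S_*},Z)$ from its true law and process the nodes, parents before children. At t, draw the letters of $S_t$ from $\hat q_t$. Then draw $Y_t$ from its true conditional law given the record and these letters. If that conditioning event has true probability zero, choose $Y_t$ arbitrarily.

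The nodes that read a given position lie on one path, and $\hat q_t$ reproduces the letters already read. Hence every position of U receives exactly one letter. These letters are drawn without using Z or the states. Let $\hat P_x$ be their law given $X_{S_*}=x$.

*Failures.* The ratio of the imitation probability of a record to its true probability is the product of the factors $\hat q_s/q_s$ met so far. Say that the imitation *fails at t* if this ratio first exceeds 2, along the branch to t, when $S_t$ is read. An infinite ratio counts as a failure.

Fix a path ω. Let α and $\hat\alpha$ be the true and imitation probabilities of a failure on ω, so that $\hat\alpha\ge2\alpha$. By the chain rule, the relative entropy of the true law along ω with respect to the imitation law is $\sum_{t\in\omega}\mathbb E\kappa_t$. By data processing and (1), it is at least $(\sqrt{\hat\alpha}-\sqrt\alpha)^2\ge\hat\alpha/12$. Averaging over ω gives

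$$\sum_tp_t\Pr[\text{the imitation fails at }t]\le12\Lambda. \tag{11}$$

*Interpolation.* For each value of $(X_{S_*},Z)$, choose a 1-Lipschitz function f attaining the transport distance in the statement. Call an unprocessed node *open* if all its strict ancestors have been processed without failure.

At each stage, form a string as follows. Fill the subtrees of the open nodes t independently, using the true conditional laws given their records $R_t$. Take all other letters from the imitation, run to its end. At the first stage this string has law $\mathcal L(X_U\mid X_{S_*},Z)$, and at the last it has law $\hat P_{X_{S_*}}$. We bound the change in the expectation of f at each step.

Processing a node that is not open changes nothing. Let t be open with record r, and condition on all earlier steps. Integrating out the letters outside $J_t$ turns f into a 1-Lipschitz function φ on $J_t$. Its values lie in an interval of length $\ell_t$. Define

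$$G(x)=\mathbb E[\varphi\mid R_t=r,\ X_{S_t}=x]-\mathbb E[\varphi\mid R_t=r]$$

when $q_t(x)>0$, and G(x) = 0 otherwise. Then $\sum q_tG=0$, $\sum q_tG^2\le v_t(r)$, and $|G|\le\ell_t$.

Suppose the imitation draws x and does not fail. Then $Y_t$ is drawn from its true conditional law, and given $Y_t$ the two halves of $J_t$ are independent under the true law too. So the expectation of f changes by exactly G(x). If the imitation fails, the change differs from G(x) by at most $\ell_t$.

Finally, write $\hat q_t-q_t=2\sqrt{q_t}\,(\sqrt{\hat q_t}-\sqrt{q_t})+(\sqrt{\hat q_t}-\sqrt{q_t})^2$. The Cauchy–Schwarz inequality and (1) give

$$\Big|\sum_x\hat q_t(x)G(x)\Big|\le2\sqrt{\kappa_tv_t}+\ell_t\kappa_t.$$

The right side depends only on r. A record that leaves t open has imitation probability at most twice its true probability. Taking expectations under the true law, the total change is therefore at most

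$$4\sum_t\mathbb E\sqrt{\kappa_tv_t}+2\sum_t\ell_t\,\mathbb E\kappa_t+\sum_t\ell_t\Pr[\text{the imitation fails at }t].$$

By (4), $\sum_t\ell_t\mathbb E\kappa_t\le4n\Lambda$. By Cauchy–Schwarz and Proposition 4, the first term is at most $4\sqrt{4n\Lambda\cdot16n\log N}$. The second is at most 8nΛ. By (4) and (11), the third is at most 48nΛ. □

### 4.5. Proofs of the upper bounds

**Proposition 6.** *For 0 < ε ≤ 1/2, there are a set S of at most $\exp(O(\varepsilon^{-2}\log^4(N/\varepsilon)))$ positions and distributions $\hat P_x$ on $\Sigma^n$ such that*

$$\mathbb E\,\bar d\big(\mathcal L(X\mid X_S,Z),\ \hat P_{X_S}\big)\le\varepsilon/2 .$$

**Proof:** Apply Propositions 2, 3 and 5 with $\delta=\varepsilon^2/\log N$. Take $S=S_*$, and extend $\hat P_x$ by a fixed letter outside U. The expected distance is at most

$$16\varepsilon+32\sqrt{2\delta\log N}+112\delta=O(\varepsilon).$$

Here $h=O(\varepsilon^{-2}\log^3(N/\varepsilon))$ and $\log(L+1)=O(\log(N/\varepsilon))$, which gives the bound on |S|. It remains to divide ε by a constant. □

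Let f satisfy $|f(u)-f(v)|\le d_H(u,v)/n$, and let g(x) be its mean under $\hat P_x$. The values of g lie in an interval of length 1, and Proposition 6 gives

$$\mathbb E\,\big|\mathbb E[f(X)\mid X_S,Z]-g(X_S)\big|\le\varepsilon/2. \tag{12}$$

**Proof of Theorem 1:** Let a fair bit Z select the chain of P or that of Q, and append Z to the state. The resulting chain has at most 2N states at each time. By (12),

$$|\mathbb E_Pf-\mathbb E_Pg|+|\mathbb E_Qf-\mathbb E_Qg|\le\varepsilon.$$

Also, $|\mathbb E_Pg-\mathbb E_Qg|\le\mathrm{TV}(P_S,Q_S)$. Maximizing over f proves the theorem. □

**Proof of Theorem 2:** Let $m=\lceil\varepsilon^{-2}\rceil$, and let Z be the tuple of hidden states at the positions $\lceil in/m\rceil$ for 0 < i < m. Conditioned on Z the chain is still Markov. Hence $(Z,Y_t)$ is a Markov chain with at most $N^m$ states at each time. For this chain, Proposition 6 gives a set S of the stated size.

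Given Z, the remaining letters form at most m independent blocks, each of length at most n/m. Each block changes f by at most 1/m, so the Efron–Stein inequality gives $\mathrm{Var}(f\mid Z)\le1/(4m)$. Further conditioning reduces the expected variance, and therefore

$$\mathbb E\,\big|f(X)-\mathbb E[f(X)\mid X_S,Z]\big|\le\frac1{2\sqrt m}\le\frac\varepsilon2 .$$

Adding (12) completes the proof. □

## 5. Lower bound

The construction nests the two-share threshold scheme of Shamir (1979), following the recursive method of Benaloh and Leichter (1990). The connection between secret sharing and equality of small marginals is studied by Bogdanov, Ishai, Viola, and Williamson (2016). Here each level of nesting doubles the number of letters that must be read, while adding only one field element to the state.

**Proof of Theorem 3:** Let q ≥ 4 be a power of 2, and put d = q/2 and $N=q^d$. Then $2^d=N^{1/\log_2q}\ge\kappa$.

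*Construction.* Consider a tree of depth d in which the children of each node are indexed by $\mathbb F_q$. Give the root a label z. Each internal node with label y draws an independent uniform $x\in\mathbb F_q$ and gives its child a the label x + ay. Let $\mu_z$ be the law of the leaf labels.

For each leaf λ, fix $\alpha_\lambda\ne0$ and $\beta_\lambda$ in $\mathbb F_q$. Replace its label y by the q bits $\mathrm{Tr}(b(\alpha_\lambda y+\beta_\lambda))$ for $b\in\mathbb F_q$, where Tr is the trace to $\mathbb F_2$. Reading the leaves from left to right gives a binary string of length $n=q^{d+1}\le N^2$. Let P and Q be its laws for z = 0 and z = 1. The d values x drawn on the branch to the current leaf form a Markov chain that determines the current letter. Thus both distributions have width at most N.

*Distance.* If y ≠ y′, then for any x and x′ the equation x + ay = x′ + ay′ has exactly one solution a. Two labelings with different roots therefore differ in at least a fraction $(1-1/q)^d\ge1/2$ of the leaves. Distinct leaf labels give bit strings that differ in half of their positions. This proves the first property.

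*Marginals.* We show by induction on the depth e that the labels of fewer than $2^e$ leaves have a law independent of the root label. This is trivial for e = 0. In general, at most one child of the root has $2^{e-1}$ or more of the chosen leaves below it. Given the labels of the children, the subtrees are independent. By induction, only the label of that one child can affect the law of the chosen leaves, and this label is uniform whatever the root label is. This proves the second property.

*Kernel distance.* View the feature map φ of K as a function of the vector of field elements that is converted into bits. Expand it as $\phi=\sum_w\hat\phi(w)e_w$ in the characters $e_w(y)=(-1)^{\mathrm{Tr}\sum_\lambda w_\lambda y_\lambda}$. By Parseval's identity, $\sum_w\|\hat\phi(w)\|^2\le1$.

Put $F(w)=\mathbb E_{\mu_0}e_w-\mathbb E_{\mu_1}e_w$, so that |F| ≤ 2. Choose all $\alpha_\lambda$ and $\beta_\lambda$ independently and uniformly. Averaging over β removes the cross terms, which gives

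$$\mathbb E\,\|P-Q\|_K^2=\sum_w\|\hat\phi(w)\|^2\ \mathbb E_\alpha F(\alpha w)^2,$$

where αw is the coordinatewise product.

Two conditions are necessary for F(αw) ≠ 0. By the statement on marginals at depth d − 1, the support of w must meet at least $2^{d-1}$ groups of sibling leaves. In each such group we must also have $\sum\alpha_\lambda w_\lambda=0$, since otherwise averaging over the parent's x gives zero. These equations hold independently, each with probability at most 1/(q − 1) ≤ 1/3.

Hence some choice of α and β satisfies $\|P-Q\|_K^2\le4\cdot3^{-2^{d-1}}\le4e^{-\kappa/2}$. □

## 6. Applications

### 6.1. Stationary sources

For stationary processes, Ornstein's distance is the limit of $\bar d$ on blocks of increasing length. A marginal $P_S$ lists the expected counts per position of the gapped patterns of shape S.

**Corollary 1.** *Let P and Q be stationary hidden Markov processes of width at most N, and let ε and k be as in Theorem 1. Their Ornstein distance is at most $\varepsilon+\sup_{|S|\le k}\mathrm{TV}(P_S,Q_S)$.*

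**Proof:** Apply Theorem 1 to each block length. □

Gapped patterns with a bounded number of letters thus give control that is uniform over all mixing times. As noted in the introduction, contiguous patterns of bounded length do not.

### 6.2. Two-sample testing

Automata of constant width can encode noisy parities (Kearns et al., 1994). Testing their equality from samples, against alternatives far in total variation, is therefore at least as hard as distinguishing a noisy parity from random noise. In transport distance the problem is polynomial for fixed parameters.

**Corollary 2.** *Fix N, Σ and ε. Given independent samples from two distributions on $\Sigma^n$ of width at most N, one can distinguish P = Q from $\bar d(P,Q)>\varepsilon$, with probability at least 2/3, using O(log n) samples and time polynomial in n.*

**Proof:** Take k from Theorem 1 with accuracy ε/2. In the second case, some S with |S| ≤ k has $\mathrm{TV}(P_S,Q_S)>\varepsilon/2$. By Hoeffding's inequality and a union bound, O(log n) samples estimate the probabilities of all patterns on at most k positions to within $\varepsilon/(8|\Sigma|^k)$. Reject equality if some empirical total variation distance exceeds ε/4. □

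## 7. Conclusion

Moments of running counts, of an order independent of the length, determine every distribution of bounded width up to a small fraction of substitutions. For fixed ε < 1/4, the order needed in the worst case is at most $\exp(O(\log^4N))$, and is at least $N^{1/\log_2\log_2N}$ for infinitely many N.

We have not closed the gap between these bounds, and we do not know whether a polynomial order suffices. The upper bound is informative only for strings longer than the order it prescribes. Its proof uses the hidden states, so it does not cover distributions represented only by automata with signed weights.
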